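# Size Bias in Consistent Sequential Apportionment: Ballot Lotteries and a Threshold of One Eighth of a Seat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divisor methods award seats in sequence, and their size bias shows in which parties are served early. We determine what it takes to remove this bias by randomization. We consider all anonymous and consistent randomized sequential methods that are defined for any number of parties with integer votes. Such a method gives every party its quota in expectation at every house size if and only if each of its apportionments is distributed as in a lottery that awards seats to individual ballots without regard to party. Consequently, drawing ballots without replacement minimizes every convex loss among the unbiased methods.

We also find a sharp threshold for approximate unbiasedness. Suppose that, for all large house sizes $h$, the expected advantage of every group of parties is bounded by a constant smaller than $1/8$ of a seat. Then the worst mean squared error between two equal parties is at least of order $h$ for infinitely many $h$. In contrast, a divisor method with random gamma-distributed divisors has bias at most $1/8+o(1)$ and mean squared error at most $4\sqrt{nh}$ for $n$ parties.

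## 1 Introduction

A divisor method decides both how many seats each party receives and in what order. The order matters when parties choose cabinet posts in turn, as in Northern Ireland [15], and when products are sequenced for just-in-time manufacturing [12]. Jones, Ohlinger, and Wilson [9] study the sequences of the stationary divisor methods, and two of their ideas are our starting point. First, size bias is a matter of timing: changing the cutpoint changes when large and small parties are served. Second, because of *consistency*, the sequence for many parties can be assembled from the sequences for pairs.

This view raises a basic question. Can a consistent method favor nobody at any point of the sequence? The first seat must go to someone, so such a method has to be randomized, and every position must go to each party with probability equal to its vote share. One way to achieve this is to shuffle the ballots and read them off. The resulting apportionments are noisy, and one would hope to do better by coordinating the seats of each party, as divisor methods do.

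We show that no such improvement is possible. For anonymous, consistent methods defined for any number of parties, a condition on expectations forces the entire distribution of the apportionment to ignore party lines. If the first $3h-2$ seats are always awarded without bias, then the $h$-seat apportionment is distributed as though every voter had run as a separate party and handed over the seats won (Theorem 1). This gives a classification of the unbiased methods in this class (Theorem 2). It also identifies an optimal one for all vote vectors, house sizes, and convex losses at once (Corollary 1).

We then ask how much bias must be accepted to escape the noise of a lottery. Measure bias by the largest expected advantage of a group of parties, over all elections, as the house grows. Among anonymous, consistent methods whose mean squared error between two equal parties is uniformly $o(h)$, the least possible bias is exactly $1/8$ of a seat (Theorems 3 and 4).

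Classical results on bias average over vote vectors or house sizes; see Balinski and Young [3] and Janson [8]. Grimmett [6] proposed randomizing to remove bias in each election. Gölz, Peters, and Procaccia [5] gave an unbiased method that is house monotone and satisfies quota, with no requirement of consistency. They also gave an unbiased population monotone method built from Poisson processes. Proposition 2 shows that the latter is optimal in a limiting sense as the number of states grows. Cembrano et al. [4] showed that randomizing over stationary methods leaves a worst-case deviation linear in $h$, and they obtained unbiased divisor-type methods by letting the house size fluctuate. Recently, Varshney [16] proved quota and population monotonicity incompatible for four states, and Aziz, Mackenzie, and Suzuki [2] proved threshold monotonicity for Sampford apportionment. These works construct methods or exclude combinations of axioms. To our knowledge, the classification and the threshold below are new.

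The closest characterizations are in probabilistic rationing. Moulin [13] and Moulin and Stong [14] study consistent random queues and characterize methods, including drawing without replacement, through composition axioms on the whole distribution. We assume no composition axiom. For a single seat, Theorem 1 is a relative of Yellott's theorem [17] on random utility models with Luce's choice probabilities. Representing exchangeable orders by random times is a standard idea [1, 7], and our use of a vanishing integral of a square is modeled on arguments about quasirandomness, such as [11].

Section 2 defines the methods and represents them by random clocks. Section 3 classifies the unbiased methods, and Section 4 establishes the threshold. Section 5 contains concluding remarks. Two technical proofs are in the Appendix.

## 2 Sequential Lotteries

Let $\mathbf p=(p_1,\dots,p_n)$ be a vector of positive integer votes, with total $P$. Party $i$ has share $w_i=p_i/P$ and, in a house of $h$ seats, quota $hw_i$. For a set $A$ of parties, write $w_A=\sum_{i\in A}w_i$, and likewise for other vectors. The stationary divisor method with cutpoint $c$ gives the next seat to a party maximizing $p_i/(a_i+c)$, where $a_i$ is the number of seats it already holds.

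**Example 1.** Let party 1 have $p$ votes, and let $p$ other parties have one vote each. Fix $h$ and take $p$ large. The quota of party 1 is $h/2$. It receives all of the first $h$ seats if $c>0$, and only one of them if $c=0$. Thus every cutpoint is badly biased in some election.

To describe randomized methods, we call the pair $(i,j)$ the *claim* of party $i$ to its $j$th seat.

**Definition 1.** A *sequential lottery* assigns to every $n\ge1$ and every $\mathbf p\in\mathbb N^n$ a random linear order $\prec$ on the claims, with $(i,j)\prec(i,j+1)$ for all $i,j$. Seat $h$ goes to the owner $s_h$ of the $h$th smallest claim. The vector $F(h,\mathbf p)=(a_1,\dots,a_n)$ counts each party's seats among the first $h$.

If every party is served infinitely often, the order carries the same information as the sequence $(s_1,s_2,\dots)$. Working with orders saves us from assuming this.

**Definition 2.** A sequential lottery is *anonymous* if relabeling the parties relabels the distribution of the order. It is *consistent* if deleting the claims of one party leaves an order distributed as the order for the remaining vote vector. It is *homogeneous* if multiplying all votes by a positive integer leaves the distribution unchanged.

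From now on, a *method* is an anonymous and consistent sequential lottery. Homogeneity is assumed only where stated. Divisor methods are methods in this sense when ties are broken by a uniformly random ranking of the parties. So are random mixtures of them.

**Example 2.** The *urn method* shuffles the $P$ ballots, awards a seat to the party named on each ballot in turn, and repeats this list periodically. The *Poisson method* of [5] amounts to drawing ballots with replacement, so its apportionments are multinomial. The *random dictatorship* ranks the parties by their first ballots in a shuffle and places all claims of an earlier party before all claims of a later one.

### 2.1 Measuring Bias

**Definition 3.** The *bias* of a method at house size $h$ is
$$B(h)=\sup_{\mathbf p,\,A}\big|\mathbb E\,a_A-hw_A\big|,\qquad \mathbf a=F(h,\mathbf p),$$
where the supremum is over all vote vectors and all sets $A$ of parties. The method is *unbiased* if $B(h)=0$ for all $h$.

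Always $B(h)\le h$. A method is unbiased exactly when $\Pr(s_h=i)=w_i$ for all $\mathbf p$, $h$, and $i$. All three methods of Example 2 are unbiased.

### 2.2 Clocks

A *clock* is a random sequence $0\le T_1\le T_2\le\dots\le1$ in which each $T_j$ has a continuous distribution function. It counts $N(t)=\#\{j:T_j\le t\}$ claims by time $t$, possibly infinitely many. In examples we use the time axis $[0,\infty]$, which can be rescaled to $[0,1]$.

**Proposition 1.** *Every method has the following form. A family $\mu=(\mu_p)_{p\ge1}$ of clock distributions is drawn from a law that does not depend on the election. Given $\mu$, each party $i$ independently draws a clock $(T_{i,j})_{j\ge1}$ from $\mu_{p_i}$. Claims of different parties are ordered by their times.*

*Proof.* Take parties $(p,i)$ for all $p,i\in\mathbb N$, where $(p,i)$ has $p$ votes. By consistency, anonymity, and Kolmogorov's extension theorem, there is a random order on all their claims $(p,i,j)$ whose restriction to each finite set of parties is given by the method. Its law is invariant under finite permutations of the parties with any given vote total.

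Fix a claim $x$ and a pair $(p,j)$. The indicators of $(p,i,j)\prec x$, taken over parties other than the owner of $x$, are exchangeable. They therefore have a limiting frequency $u_{p,j}(x)$ almost surely. Set
$$T(x)=\sum_{p,j\ge1}2^{-p-j}u_{p,j}(x).$$
If $x\prec x'$, then $u_{p,j}(x)\le u_{p,j}(x')$ for all $p,j$. Hence $T(x)\le T(x')$, with equality only if all the frequencies agree.

Let $x=(p,1,j)$ and $x'=(p,2,j)$. The claims $(p,i,j)$ with $i\le m$ are in uniformly random order. So the ranks of $x$ and $x'$ among them differ by at most $\varepsilon m$ with probability at most $2\varepsilon m/(m-1)$. Letting $m\to\infty$ and then $\varepsilon\to0$ shows that $u_{p,j}(x)\ne u_{p,j}(x')$, and thus $T(x)\ne T(x')$, almost surely.

We now use de Finetti's theorem for partial exchangeability [1, Section 3]. It concerns countably many infinite sequences of random elements of a Polish space, whose joint law is invariant under finite permutations within each sequence. It states that, given suitable random distributions, one for each sequence, all the elements are independent and each has the distribution of its sequence.

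Apply this to the vectors $(T(p,i,j))_{j\ge1}$ to obtain $\mu$. If the $j$th marginal of $\mu_p$ had an atom with positive probability, then $T(x)=T(x')$ would have positive probability. So each $\mu_p$ is almost surely a clock distribution. It follows that claims of different parties have different times almost surely, and so the times determine the order. ∎

Conversely, every such construction is a method. Given $\mu$, let $\Phi_{p,j}$ be the distribution function of $T_j$ under $\mu_p$. For $0<z<1$, with the convention $z^\infty=0$, define
$$G_p(t,z)=\mathbb E_{\mu_p}z^{N(t)}=1-\sum_{j\ge1}(1-z)z^{j-1}\Phi_{p,j}(t).\tag{1}$$
As a function of $t$, this is continuous and falls from $1$ to $0$. For such a function $G$ we write $|dG|$ for the probability measure $-dG$. Integrals are taken over $t$, and $\mathbb E$ includes the average over $\mu$. Finally, put
$$\eta(z)=(1-z)^2\sum_{h\ge1}B(h)z^{h-1}.$$

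**Lemma 1.** *For every election and every nonempty proper set $A$ of parties, the products $G_A=\prod_{i\in A}G_{p_i}(\cdot,z)$ satisfy*
$$\Big|\,\mathbb E\int G_{A^c}\,|dG_A|-w_A\Big|\le\eta(z).\tag{2}$$
*Moreover, for all $p,r\ge1$, with every function evaluated at $z$,*
$$\mathbb E\int\big(G_p-G_1^{\,p}\big)^2\,|dG_r|\le4\eta(z).\tag{3}$$

*Proof.* Mark each claim independently with probability $1-z$. Given $\mu$, the probability that $A$ has no marked claim by time $t$ is $G_A(t)$. So the expected integral in (2) is the probability that the first marked claim belongs to $A$. Computing this from the sequence instead gives
$$\sum_{h\ge1}(1-z)z^{h-1}\Pr(s_h\in A)=(1-z)^2\sum_{h\ge1}z^{h-1}\,\mathbb E\,F(h,\mathbf p)_A .$$
Since $(1-z)^2\sum_h hz^{h-1}=1$, inequality (2) follows.

For (3), expand the square. The expected integrals of $G_p^2$, $G_pG_1^p$, and $G_1^{2p}$ come from three elections. In them, a party with $r$ votes faces, respectively,

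- two parties with $p$ votes each;
- one party with $p$ votes and $p$ parties with one vote each;
- $2p$ parties with one vote each.

By (2), each integral is within $\eta(z)$ of $r/(r+2p)$. Their coefficients are $1,-2,1$. ∎

We use Lemma 1 with $z\to0$ in Section 3 and with $z\to1$ in Section 4.

## 3 Unbiased Apportionment Sequences

**Definition 4.** A method is a *ballot lottery at house size $h$* if the following holds for every $P$. There is an exchangeable random vector $\mathbf b=(b_1,\dots,b_P)$ of nonnegative integers with sum $h$ such that, for every $\mathbf p$ with total $P$, the apportionment $F(h,\mathbf p)$ is distributed as
$$\big(b_1+\dots+b_{p_1},\ \ b_{p_1+1}+\dots+b_{p_1+p_2},\ \dots\big).$$

In other words, the seats are first dealt to the ballots, face down, and only then are the ballots read. In particular, merging or splitting parties does not affect the joint distribution of their combined total and the seats of the other parties.

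**Theorem 1.** *If an anonymous, consistent sequential lottery has $B(1)=\dots=B(3h-2)=0$, then it is a ballot lottery at house size $h$.*

*Proof.* Use the clocks of Proposition 1. Given $\mu$, let $\mu_p^*$ be the distribution of the clock whose $j$th time is the $j$th smallest of all the times of $p$ independent clocks from $\mu_1$. Its count is the sum of their counts, so its generating function is $G_1^p$. Denote its distribution functions by $\Phi^*_{p,j}$. We first show that, almost surely,
$$\Phi_{p,j}=\Phi^*_{p,j}\qquad\text{for all }p\text{ and all }j\le h.\tag{4}$$

Fix $p$ and write
$$G_p(t,z)-G_1(t,z)^p=\sum_{\ell\ge0}\delta_\ell(t)z^\ell .$$
Here $\delta_\ell(t)$ is the difference between the probabilities of $N(t)=\ell$ under $\mu_p$ and under $\mu_p^*$, so $|\delta_\ell|\le1$.

The hypothesis gives $\eta(z)=O(z^{3h-2})$ as $z\to0$. By (1), we have $|dG_r|\ge(1-z)z^{j-1}d\Phi_{r,j}$. So for $j\le h$, inequality (3) yields
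$$\mathbb E\int\Big(\sum_\ell\delta_\ell z^\ell\Big)^2d\Phi_{r,j}=O(z^{2h-1}).$$
If $\ell$ is the least index with $\mathbb E\int\delta_\ell^2\,d\Phi_{r,j}>0$, then the left side is asymptotic to a positive multiple of $z^{2\ell}$. Hence $\ell\ge h$.

By continuity, $\delta_0,\dots,\delta_{h-1}$ therefore vanish almost surely on the nonempty closed set
$$Z=\bigcup_{r\in\{1,p\}}\ \bigcup_{j\le h}\operatorname{supp}d\Phi_{r,j}.$$
Each of these $\delta_\ell$ is a polynomial in the functions $\Phi_{r,j}$ with $r\in\{1,p\}$ and $j\le h$. It is thus constant on each component of $[0,1]\setminus Z$. Every component has an endpoint in $Z$, so $\delta_0,\dots,\delta_{h-1}$ vanish everywhere. This proves (4).

Next we show that these distribution functions determine the law of $F(h,\mathbf p)$. Let $\mathbf a$ have sum $h-1$. The first $h-1$ seats are divided as $\mathbf a$ and seat $h$ goes to party $i$ exactly when each party $l\ne i$ has $a_l$ claims before $(i,a_i+1)$. With $\Phi_{p,0}=1$, the probability of this given $\mu$ is
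$$\int\prod_{l\ne i}\big(\Phi_{p_l,a_l}-\Phi_{p_l,a_l+1}\big)\,d\Phi_{p_i,a_i+1}.$$
All claim indices here are at most $h$. By (4), replacing every $\mu_p$ by $\mu_p^*$ does not change the law of $F(h,\mathbf p)$.

After this replacement, each of the $P$ ballots has its own independent clock from $\mu_1$, and each party collects the seats of its ballots. So we may take $\mathbf b=F(h,(1,\dots,1))$, which is exchangeable by anonymity. ∎

**Theorem 2.** *For an anonymous, consistent sequential lottery, the following are equivalent.*

1. *It is unbiased.*
2. *It has a clock representation in which, almost surely, for all $p$ and $t$, the count $N(t)$ under $\mu_p$ is distributed as a sum of $p$ independent copies of $N(t)$ under $\mu_1$.*
3. *It is a ballot lottery at every house size.*

*Proof.* Statement 2 says that (4) holds for every $h$. So the first part of the preceding proof shows that 1 implies 2, and the second part shows that 2 implies 3. In a ballot lottery each ballot expects $h/P$ seats, so 3 implies 1. ∎

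Statement 2 prescribes the distribution of each claim's time but leaves their dependence free. This is why statement 3 concerns one house size at a time.

**Example 3.** Let $\xi_{j,p}$ be the quantile function of the $j$th smallest of $p$ independent uniform variables on $[0,1]$. A party with $p$ votes draws a single uniform variable $U$ and sets
$$T_{mp+j}=m+\xi_{j,p}(U)\qquad(m\ge0,\ 1\le j\le p).$$
Each time has the same distribution as in the urn method, where every ballot has a clock $U,U+1,U+2,\dots$. So this periodic method is unbiased, and at each house size it has the same distribution of apportionments as the urn method. Its sequences are nevertheless distributed differently. For $\mathbf p=(2,1,1)$, party 1 receives seats 1 and 4 with probability
$$\mathbb E\big(\sqrt U+\sqrt{1-U}-1\big)^2=\frac\pi4-\frac23,$$
compared with $1/6$ under the urn method.

### 3.1 The Best Unbiased Methods

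**Corollary 1.** *Let $F$ be an unbiased method and $\phi:\mathbb R^n\to\mathbb R$ a convex function. For all $\mathbf p$ and $h$,*
$$\mathbb E\,\phi\big(F(h,\mathbf p)\big)\ \ge\ \mathbb E\,\phi\big(F_{\rm urn}(h,\mathbf p)\big).$$
*If $F(mP,\mathbf p)=m\mathbf p$ almost surely for all $m$ and $\mathbf p$, then $F(h,\mathbf p)$ and $F_{\rm urn}(h,\mathbf p)$ have the same distribution. If $F$ is homogeneous, then the inequality also holds with the Poisson method in place of the urn method.*

*Proof.* For $\mathbf b\in\mathbb R^P$, permute the coordinates uniformly at random, sum them by party, and let $\psi(\mathbf b)$ be the expected value of $\phi$ at the result. Then $\psi$ is convex and symmetric. By Theorem 2, $\mathbb E\phi(F(h,\mathbf p))=\mathbb E\psi(\mathbf b)$ for the vector $\mathbf b$ of Definition 4.

If $b_u\ge b_v+2$, moving a seat from ballot $u$ to ballot $v$ produces a convex combination of $\mathbf b$ and a transposition of $\mathbf b$. This does not increase $\psi$. Repeating the move leads to a vector whose entries differ by at most one. A random permutation of that vector gives the urn apportionment, which proves the inequality.

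Under the second hypothesis, each entry of $F(h,(1,\dots,1))$ is $m$ or $m+1$ when $mP\le h\le(m+1)P$. So $\mathbf b$ already has this form.

For the last statement, apply the inequality to $\ell\mathbf p$ and let $\ell\to\infty$. The law of $h$ draws without replacement tends to the multinomial law. ∎

The condition $F(mP,\mathbf p)=m\mathbf p$ holds for the stationary divisor methods and underlies their periodicity [9]. Corollary 1 shows that, together with unbiasedness, it determines the distribution of every apportionment.

Taking $\phi(\mathbf a)=(a_A-hw_A)^2$ and $\phi(\mathbf a)=\max(a_A-h+1,0)$ gives two explicit bounds.

**Corollary 2.** *For every unbiased method, every set $A$ of parties, and $h\le P$ with $P\ge2$,*
$$\operatorname{Var}a_A\ge hw_A(1-w_A)\frac{P-h}{P-1},\qquad \Pr(a_A=h)\ge\binom{p_A}{h}\Big/\binom Ph .$$

So any party with at least $h$ votes has a positive chance of taking the whole house. The election $\mathbf p=(2,2)$ with $h=2$ already shows that no unbiased method satisfies lower quota, upper quota, or weak proportionality.

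These bounds have a limiting form for the model of [5], in which the number $n$ of states is fixed and anonymity is not required. There, a *solution* assigns an apportionment to each $\mathbf p\in\mathbb N^n$ and each $h$. It is *population monotone* if no change of $(\mathbf p,h)$ makes a state whose population did not fall lose seats while a state whose population did not rise gains seats. The following is proved in the Appendix.

**Proposition 2.** *For each $n$, take a random solution for $n$ states that is almost surely population monotone and always gives each state its quota in expectation. Fix $\mathbf p\in\mathbb N^r$, $h$, and a convex $\phi:\mathbb R^r\to\mathbb R$. Give populations $n!\,p_1,\dots,n!\,p_r$ to $r$ distinct states, chosen uniformly and independently of the solution, and population $1$ to all others. If $\mathbf a^{(n)}$ lists the seats of the chosen states, then*
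$$\liminf_{n\to\infty}\mathbb E\,\phi(\mathbf a^{(n)})\ \ge\ \mathbb E\,\phi\big(\mathrm{Multinomial}(h,\mathbf p/P)\big).$$

The Poisson method attains this bound.

## 4 Nearly Unbiased Apportionment Sequences

We now allow some bias and ask for more accuracy than a ballot lottery provides. We test accuracy only in the simplest elections, those between two equal parties. Define
$$M(h)=\sup_{p\ge1}\ \mathbb E\Big(F(h,(p,p))_1-\frac h2\Big)^2,\qquad \nu=\limsup_{h\to\infty}\frac{M(h)}h,\qquad\beta=\limsup_{h\to\infty}B(h).$$
Stationary divisor methods have $\nu=0$ and, by Example 1, $\beta=\infty$. Unbiased methods have $\beta=0$ and, by Corollary 2, $\nu\ge1/4$.

### 4.1 A Lower Bound of One Eighth

**Theorem 3.** *If an anonymous, consistent sequential lottery has $\beta<1/8$, then $\nu\ge c(\beta)$, where $c(\beta)>0$ depends only on $\beta$.*

The proof uses two lemmas. The first compares the election of Example 1 with an election about $k$ times as large. It shows that small bias forces the clocks of two equal parties apart. The second transfers this separation to their own two-party sequence.

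Fix $p\ge1$ and $0<y<1$. Let parties $1,2,3,\dots$ each have $p$ votes, with counts $N_i(t)$, and put
$$W(t)=y^{N_1(t)}-y^{N_2(t)},\qquad Q(t)=G_1(t,y)^p.$$
Below, $C_k$ denotes constants depending only on $k$.

**Lemma 2.** *Let $k\ge2$, $z=y^k$, and $\alpha=1+y+\dots+y^{k-1}$. Then*
$$\frac{k-\alpha}{2(k+\alpha)}-\eta(z)-\eta(y)-\frac2p\ \le\ C_k\,\mathbb E\int W^2\,|dQ|.$$

*Proof.* Let $m=\lceil\alpha p\rceil$, so that $p\le m\le kp$, and let $R(t)=G_1(t,y)^m$. For $N\in\{0,1,2,\dots,\infty\}$,
$$1-z^N=(1-y^N)\big(1+y^N+\dots+y^{(k-1)N}\big)\le\alpha(1-y^N).$$
This is where we use that seats are indivisible. With $x=\alpha(1-G_1(t,y))$, it follows that $G_1(t,z)\ge(1-x)_+$. Also $R(t)\le e^{-px}$.

We have $e^{-px}-(1-x)_+^p\le1/p$ for all $x\ge0$. This is clear for $x\ge1$. For $x\le1$, the inequality $e^x(1-x)\ge1-x^2$ bounds the difference by $px^2e^{-px}\le1/p$. Hence
$$R(t)\le G_1(t,z)^p+1/p.$$

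Apply (2) at $z$ to one party with $p$ votes facing $p$ one-vote parties. Together with the last inequality, this gives $\mathbb E\int R\,|dG_p(\cdot,z)|\le\frac12+\eta(z)+\frac1p$. Integrating by parts,
$$\mathbb E\int G_p(\cdot,z)\,|dR|\ \ge\ \frac12-\eta(z)-\frac1p.\tag{5}$$
Next apply (2) at $y$ to a group of $m$ one-vote parties facing $k$ parties with $p$ votes each:
$$\mathbb E\int G_p(\cdot,y)^k\,|dR|\ \le\ \frac m{m+kp}+\eta(y)\ \le\ \frac\alpha{\alpha+k}+\frac1p+\eta(y).\tag{6}$$

With $Y_i=y^{N_i(t)}$, conditional independence gives
$$G_p(t,z)-G_p(t,y)^k=\mathbb E\Big[\frac1k\sum_{i=1}^kY_i^k-\prod_{i=1}^kY_i\ \Big|\ \mu\Big].$$
The polynomial in brackets and its gradient vanish when all the $Y_i$ are equal. By Taylor's theorem it is at most $C_k\sum_i(Y_i-Y_1)^2$ on $[0,1]^k$. So the difference is at most $C_k\,\mathbb E[W(t)^2\mid\mu]$.

Now subtract (6) from (5), and note that $|dR|\le k\,|dQ|$ because $p\le m\le kp$. ∎

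**Lemma 3.** *If $\beta$ and $\nu$ are finite, then as $y\to1$, uniformly in $p$,*
$$\mathbb E\int W^2\,|dQ|\ \le\ \Big(C\big(\nu+\sqrt{\beta\nu}\big)+o(1)\Big)(1-y),$$
*where $C$ is an absolute constant.*

*Proof.* Write $G=G_p(\cdot,y)$ and $\lambda_j=(1-y)y^{j-1}$. Let $X_j=N_1(T_{2,j})$ be the number of claims of party 1 that precede the $j$th claim of party 2, and set
$$J=\mathbb E\sum_{j\ge1}\lambda_j\big(y^{X_j}-y^j\big)^2.$$
We bound the integral in terms of $J$, and then bound $J$.

By (1), the measure $|dG|$ is the conditional law of $T_{3,K}$, where $K$ is independent of everything else and $\Pr(K=j)=\lambda_j$. At the time $T_{3,K}$, use
$$W^2\le2(y^{N_1}-y^K)^2+2(y^{N_2}-y^K)^2 .$$
By the symmetry of the three parties, this gives $\mathbb E\int W^2|dG|\le4J$.

The function $Q-G$ is continuous and vanishes at $0$ and $1$. Integration by parts therefore gives
$$\int W^2|dQ|-\int W^2|dG|=\int(Q-G)\,d(W^2).$$
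The function $W^2$ has bounded variation and changes only by jumps. Almost surely, parties 1 and 2 have no claim time in common. The claim $(2,j)$ contributes $(y^{X_j}-y^j)^2-(y^{X_j}-y^{j-1})^2$ to the jump at $T_{2,j}$. The absolute value of this contribution is at most
$$\lambda_j\big(2|y^{X_j}-y^j|+1-y\big).$$
By (1) and (3),
$$\mathbb E\sum_j\lambda_j\,(Q-G)^2(T_{2,j})=\mathbb E\int(Q-G)^2|dG|\le4\eta(y).$$
The claims of party 1 are treated symmetrically. The Cauchy–Schwarz inequality now yields
$$\mathbb E\int W^2|dQ|\ \le\ 4J+4\sqrt{\eta(y)}\,\big(2\sqrt J+1-y\big).\tag{7}$$

To bound $J$, let $L=\lceil1/(1-y)\rceil$. Then $|y^{X_j}-y^j|\le(1-y)\min(|X_j-j|,L)$. Let $D_h=|a_1-a_2|$ after $h$ seats in the election between parties 1 and 2 alone, and set
$$h_j=\min(j+X_j,\ 2j+L).$$
If $X_j\le j+L$, then claim $(2,j)$ takes seat $h_j$, and $D_{h_j}=|X_j-j|$. Otherwise party 2 has fewer than $j$ of the first $2j+L$ seats, and $D_{h_j}\ge L$. In both cases $D_{h_j}\ge\min(|X_j-j|,L)$.

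The $h_j$ are strictly increasing, and $j\ge(h_j-L)/2$. Since $\mathbb ED_h^2\le4M(h)$,
$$J\ \le\ 4(1-y)^3\,y^{-1-L/2}\sum_{h\ge1}y^{h/2}M(h)\ \le\ \big(16\sqrt e\,\nu+o(1)\big)(1-y).$$
The definitions of $\eta$ and $\beta$ give
$$\eta(y)\le(\beta+o(1))(1-y).\tag{8}$$
Substituting these two bounds into (7) proves the lemma. ∎

*Proof of Theorem 3.* We may assume that $\nu$ is finite. Fix $k$. As $y\to1$,
$$1-z\sim k(1-y),\qquad \frac{k-\alpha}{2(k+\alpha)}\sim\frac{\binom k2(1-y)}{4k}=\frac{k-1}8\,(1-y).$$
Combine Lemmas 2 and 3 and let $p\to\infty$. Then divide by $1-y$ and let $y\to1$, using (8) at both $y$ and $z$. We obtain
$$\frac{k-1}8-(k+1)\beta\ \le\ C_k\big(\nu+\sqrt{\beta\nu}\big).$$
If $\beta<1/8$, the left side is positive for some $k$ depending only on $\beta$. ∎

### 4.2 A Method That Attains One Eighth

**Definition 5.** In the *gamma method*, each party $i$ draws variables $\gamma_{i,1},\gamma_{i,2},\dots$. All of them are independent, and $\gamma_{i,j}$ has density $x^{j-1}e^{-x}/(j-1)!$. Sorting the variables of party $i$ gives its divisors $d_i(1)<d_i(2)<\cdots$. The next seat goes to the party maximizing $p_i/d_i(a_i+1)$.

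This is an anonymous, consistent, and homogeneous method. Each $\gamma_{i,j}$ has the distribution of the $j$th arrival of a Poisson process, as in [5], but here the arrivals are drawn independently. By Kostlan's theorem [10], the same variables describe the squared moduli of the eigenvalues of complex Gaussian matrices.

**Theorem 4.** *The gamma method satisfies $B(h)\le\frac18+Ch^{-1/8}$ for an absolute constant $C$. For every election with $n$ parties, every party $i$, and every $h$,*
$$\mathbb E(a_i-hw_i)^2\le4\sqrt{nh}.$$
*Consequently, the minimum of $\beta$ over anonymous, consistent sequential lotteries with $\nu=0$ is exactly $1/8$.*

*Proof.* Let $H_j$ be the distribution function of $\gamma_{i,j}$, and let $Y,Y'$ be independent Poisson variables with mean $x$. Then $H_j(x)=\Pr(Y\ge j)$ and $H_j'(x)=\Pr(Y=j-1)$. Hence
$$\sum_jH_j(x)=x,\qquad\sum_jH_j'(x)=1,\qquad\sum_jH_j(x)H_j'(x)=\Pr(Y>Y')\le\frac12.\tag{9}$$
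The number of a party's divisors below $x$ has variance $V(x)=\sum_jH_j(x)(1-H_j(x))$. By (9),
$$V'(x)=\Pr(Y=Y')=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2x(1-\cos\theta)}\,d\theta.$$
So $V$ is increasing and concave, with $V(0)=0$ and $V'\le1$. The bounds $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ give $V(x)\le\sqrt x$ for all $x$, and $V(x)\ge c\sqrt x$ for $x\ge1$, with $c>0$ absolute.

For each $\kappa=(i,j)$, place a point at time $\gamma_{i,j}/w_i$. Its distribution function is $\Psi_\kappa(t)=H_j(w_it)$. The earliest $h$ points win the seats. Let $N_i(t)$ count the points of party $i$ up to time $t$, and let $X(t)=\sum_iN_i(t)$. Then $X(t)$ has mean $t$ and variance $v(t)=\sum_iV(w_it)$.

*Error.* The numbers $a_i-N_i(h)$ are all nonnegative or all nonpositive, and they sum to $h-X(h)$. Thus
$$|a_i-hw_i|\le|N_i(h)-hw_i|+|X(h)-h|.$$
It follows that $\mathbb E(a_i-hw_i)^2\le4v(h)\le4\sum_l\sqrt{w_lh}\le4\sqrt{nh}$.

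*Bias.* Let $X^\kappa$ be the count $X$ with the point $\kappa$ omitted. By independence, at every time $t$,
$$\Pr(X^\kappa\le h-1)=\Pr(X\le h-1)+\Psi_\kappa\Pr(X^\kappa=h-1).$$
The point $\kappa$ wins a seat with probability $\int_0^\infty\Psi_\kappa'\Pr(X^\kappa\le h-1)\,dt$. Summing over the points of party $i$ and using (9), we get $\mathbb Ea_i=w_iI+e_i$, where
$$I=\int_0^\infty\Pr(X\le h-1)\,dt,\qquad e_i=\sum_{\kappa=(i,j)}\int_0^\infty\Psi_\kappa\Psi_\kappa'\Pr(X^\kappa=h-1)\,dt\ \ge0 .$$
Summing over all parties gives $h=I+\sum_ie_i$. Therefore
$$\mathbb Ea_A-hw_A=(1-w_A)e_A-w_Ae_{A^c}\le(1-w_A)e_A.\tag{10}$$

Define
$$\rho(t)=\sup_\kappa\big|\Pr(X^\kappa(t)=h-1)-\Pr(X^\kappa(t)=h-2)\big|,\qquad\mathcal E=\int_0^\infty\rho(t)\,dt.$$
For every $\kappa$, the probabilities $\Pr(X=h-1)$ and $\Pr(X^\kappa=h-1)$ differ by at most $\rho$. Exactly one point wins seat $h$, so
$$\sum_\kappa\int_0^\infty\Psi_\kappa'\Pr(X^\kappa=h-1)\,dt=1.$$
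Since $\sum_\kappa\Psi_\kappa'=1$, this implies $\int_0^\infty\Pr(X=h-1)\,dt\le1+\mathcal E$. By the last part of (9),
$$e_A\le\frac{w_A}2\int_0^\infty\big(\Pr(X=h-1)+\rho\big)\,dt\le\frac{w_A}2(1+2\mathcal E).$$
So (10) is at most $(1+2\mathcal E)/8$. Applying this to $A^c$ as well bounds the absolute value.

Lemma 4 in the Appendix shows that $\mathcal E\le Ch^{-1/8}$ for large $h$, uniformly over all elections. Small $h$ are covered by $B(h)\le h$. Thus the gamma method has $\beta\le1/8$ and $\nu=0$, and the final statement follows from Theorem 3. ∎

## 5 Conclusion

The Northern Ireland example of [9] illustrates the cost of exact unbiasedness. Ministries were allocated from the Assembly strengths $(27,25,17,9,8,2,1,1)$. Suppose eight posts were awarded by any anonymous, consistent, unbiased sequential lottery. By Corollary 2, the largest party would receive none of them with probability at least
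$$\binom{63}{8}\Big/\binom{90}{8}\approx0.05 .$$
By Theorems 3 and 4, reducing the mean squared error below the order of a ballot lottery's requires accepting a limiting worst-case bias of one eighth of a seat, and that much is enough.

These results use the assumption that a method is defined for every number of parties, including elections with many small parties. We have not classified the unbiased methods when the number of parties is bounded. Nor have we determined the full trade-off below the threshold. Choosing at random between the Poisson and gamma methods realizes every pair of nonnegative numbers $(\beta,\nu)$ with $8\beta+4\nu=1$. It remains open whether any method does better.

## Appendix

*Proof of Proposition 2.* Pass to a subsequence of $n$ along which the lower limit is attained. We extract an unbiased method from the random solutions.

Fix a vector $\mathbf q$ of $s$ positive rationals, and let $n\ge s$ be so large that $n!\,\mathbf q$ is integral. Assign the labels $1,\dots,s$ to distinct states uniformly at random. For each nonempty $A\subseteq\{1,\dots,s\}$, give population $n!\,q_i$ to the state labeled $i\in A$ and population $1$ to every other state.

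Population monotonicity implies house monotonicity, so the solution awards the seats in sequence. Record this sequence as $S^A$, writing $0$ for every state without a label in $A$. Use the same labeling and the same realization of the solution for all $A$.

If $A'\subseteq A$, then the subsequences of $S^A$ and $S^{A'}$ formed by the labels in $A'$ agree as far as both are defined. Otherwise, their first disagreement would give two apportionments between which one state gains a seat and another loses one, with both populations unchanged. This agreement is a closed condition on the family $(S^A)_A$, which takes values in a compact product space.

By a diagonal argument, pass to a further subsequence along which the law of $(S^A)_A$ converges for every $\mathbf q$. In the limit, each term of $S^A$ equals $i\in A$ with probability $q_i/q_A$. Thus no zeros occur, and the restriction of $S^A$ to $A'$ is an initial segment of $S^{A'}$.

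We now lift the pairwise sequences, in the spirit of [9]. The sequence $S^{\{i,l\}}$ orders the claims of parties $i$ and $l$, where claims that never appear are placed last. At most one of the two parties has such claims.

These pairwise orders form a linear order. To see this, take three claims of three different parties. At least one appears in the sequence for those three parties, and the first to appear precedes both others in the pairwise orders. So there is no cycle of length three. By the same reasoning, $S^A$ is the sequence of seats that this order generates on $A$.

The random labeling makes the resulting lottery anonymous and consistent, and we have seen that it is unbiased. For each $\ell\in\mathbb N$, using the order for $\mathbf p'/\ell$ on integer vote vectors $\mathbf p'$ therefore defines an unbiased method. Corollary 1 with $\mathbf p'=\ell\mathbf p$ gives
$$\lim\mathbb E\,\phi(\mathbf a^{(n)})\ge\mathbb E\,\phi\big(F_{\rm urn}(h,\ell\mathbf p)\big).$$
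Letting $\ell\to\infty$ completes the proof. ∎

**Lemma 4.** *In the proof of Theorem 4, $\mathcal E\le Ch^{-1/8}$ for all $h\ge h_0$, where $C$ and $h_0$ are absolute constants.*

*Proof.* Write $v=v(h)$. Since $V$ is concave with $V(0)=0$, it is subadditive. Hence $c\sqrt h\le V(h)\le v\le h$. Take $h_0$ so large that $4\le v^{3/4}\le h/2$.

Let $Z$ be a sum of independent Bernoulli variables, with finite mean and variance $\sigma^2>0$. Then $|\mathbb Ee^{i\theta Z}|\le e^{-\sigma^2(1-\cos\theta)}$. By Fourier inversion,
$$|\Pr(Z=m)-\Pr(Z=m-1)|\le\frac1{2\pi}\int_{-\pi}^\pi|\theta|\,e^{-2\sigma^2\theta^2/\pi^2}\,d\theta\le\frac1{\sigma^2}.$$

First suppose $|t-h|\le v^{3/4}$. Then $t\ge h/2$, so $v(t)\ge v/2$ by concavity. Every $X^\kappa(t)$ has variance at least $v/2-1/4\ge v/4$, and so $\rho(t)\le4/v$. This range contributes at most $8v^{-1/4}$ to $\mathcal E$.

Now suppose $s=|t-h|>v^{3/4}$. If $X^\kappa(t)\in\{h-2,h-1\}$, then $|X(t)-t|\ge s-2\ge s/2$. The fourth central moment of $X(t)$ is at most $3v(t)^2+v(t)$, and $v(t)\le v+s$ because $V'\le1$. Markov's inequality gives
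$$\rho(t)\le\frac{64(v+s)^2}{s^4}.$$
The integral of this bound over $s>v^{3/4}$ is $O(v^{-1/4})$. Altogether, $\mathcal E=O(v^{-1/4})=O(h^{-1/8})$. ∎
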